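# Recompressing the product of two bounded-rank butterfly factorizations in $O(n^{1.49})$ arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of recompressing the product of two $n\times n$ butterfly matrices whose factors are known. The algorithm of Liu, Xing, Guo, Michielssen, Ghysels and Li applies the product to random vectors and takes $O(n^{3/2}\log n)$ operations. For every fixed rank $r\ge2$, we give a randomized algorithm that takes $O(n^{1.49})$ operations in exact arithmetic and $O(n\log n)$ memory. It returns a butterfly of rank $2r+1$ whose root-mean-square Frobenius error is at most $2\sqrt{\log_2 n}$ times that of the best rank-$r$ butterfly. The same exponent holds for block inversion of a hierarchical butterfly matrix, provided that the pivots are nonsingular and all intermediate matrices have bounded exact butterfly rank. We also prove that any scheme ending in one bilinear contraction of two groups of factors must form an array of $n^{3/2}$ numbers. The new algorithm relies on fast rectangular matrix multiplication, and its advantage is asymptotic.

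## 1. Introduction

A butterfly factorization [12, 17] writes an $n\times n$ matrix as a product of $O(\log n)$ sparse factors. It is a standard format for oscillatory operators. When the ranks are bounded, storing the matrix and applying it to a vector both cost $O(n\log n)$.

Arithmetic in this format is much more expensive. Composing Fourier integral operators [12] and forming Schur complements in high-frequency direct solvers [9, 14] both require multiplying butterflies and compressing the result. The general-purpose methods treat the product as a black box that can be applied to vectors. Li et al. [12] do so with $O(n^{3/2}\log n)$ operations and $O(n^{3/2})$ memory. Guo et al. [9] reduced the memory to $O(n\log n)$. Liu et al. [15] gave an adaptive, parallel version whose error bound grows like the square root of the number of levels.

Later work has not changed the exponent. Persson et al. [19] proved a quasi-optimality factor of $O(n^{1/4})$, up to logarithms, for a reformulation of [15] at essentially the same cost. Amsel et al. [3] showed that about $n^{1/2}$ matrix-vector products are necessary, so no black-box method has an exponent below $3/2$. In the applications above, however, the factors of both operands are already in memory. To our knowledge, it was not known whether this information can lower the exponent for general operands.

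This paper shows that it can. There are three results.

(i) For fixed rank $r\geq 2$ and in exact arithmetic, the product of any two rank-$r$ butterflies can be recompressed with $O(n^{1.49})$ operations and $O(n\log n)$ memory (Theorem 4.5). The output has rank $2r+1$, and its error has the same square-root dependence on the number of levels as in [15] (Theorem 5.1). No smoothness or conditioning assumption is made.

(ii) The exponent $1.49$ carries over to block inversion of hierarchical butterfly matrices, if the pivots are nonsingular and the intermediate matrices have bounded exact rank (Theorem 6.2).

(iii) Choosing a good contraction order and using fast matrix multiplication is not enough. Any scheme that ends in one bilinear contraction of two groups of factors forms an array of $n^{3/2}$ numbers, even at rank one (Theorem 7.1). Moreover, any exponent below $3/2$ yields a faster-than-exhaustive algorithm for counting large cliques in 3-uniform hypergraphs (Theorem 7.2).

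Such clique algorithms were hypothesized not to exist [13], and are ruled out in the tensor network model [4]. The hypothesis was refuted in November 2026 [1, 6, 8]. Those papers prompted the search for an upper bound here, although our proofs do not use their theorems.

Our algorithm avoids the barrier in (iii) by splitting the product into two parts that are contracted in different orders. Its ingredients have earlier sources. Aggregating products and cancelling the cross terms goes back to Winograd [23] and Pan [18]. The design that selects the aggregates is a version of the code-based construction of Alon, Moitra and Sudakov [2], and we use it much as it is used in coded caching [16, 20]. The reconstruction step is a butterfly analogue of two-sided sketching for matrices [21] and tensor trains [11].

## 2. Preliminary background

### 2.1. Notation

Matrices are real and $n=2^L$. Rows and columns are indexed by strings of $L$ bits. A string $\tau$ of length $|\tau|\le L$ is a node of the binary partitioning tree, and also denotes the set of indices that begin with $\tau$. Its first $p$ bits are $\tau_{\le p}$, its children are $\tau0$ and $\tau1$, and its sibling is $\bar\tau$. Subblocks are written $C(\tau,\nu)$, and $[K]=\{1,\dots,K\}$.

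We write $X^\dagger$ for the pseudoinverse of $X$, and $e_r(X)$ for the Frobenius distance from $X$ to the matrices of rank at most $r$. A Gaussian matrix has independent standard normal entries. Exact arithmetic operations, comparisons and Gaussian samples have unit cost.

### 2.2. Low-rank approximation by projection

We use two standard facts [10, Propositions 10.1 and 10.2, and the proof of Theorem 10.5].

First, let $r\ge2$, let $\Omega$ be Gaussian with $s=2r+1$ columns, and let $\Pi$ be the orthogonal projector onto the range of $X\Omega$. Then
$$\mathbb E\|(I-\Pi)X\|_F^2\le 2\,e_r(X)^2. \tag{2.1}$$

Second, let $G_1$ and $G_2$ be independent Gaussian matrices with $3s+1$ rows, where $G_1$ has $\rho\le s$ columns. For every fixed $Z$,
$$\mathbb E\|G_1^\dagger G_2Z\|_F^2=\frac{\rho}{3s-\rho}\|Z\|_F^2\le\tfrac12\|Z\|_F^2. \tag{2.2}$$
For $\rho=1$ this follows from the mean of an inverse chi-squared variable.

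### 2.3. Rectangular matrix multiplication

Coppersmith [7] showed that sufficiently thin matrix products have nearly quadratic cost. We use the following form, which follows from the bound $0.321334$ on the dual exponent in [22] and the symmetry of the matrix multiplication tensor.

**Theorem 2.1** ([22]). *Fix $\eta>0$ and let $\kappa\le P^{0.32}$. A $P\times\kappa$ by $\kappa\times P$ product, and a $P\times P$ by $P\times\kappa$ product, can each be computed with $O(P^{2+\eta})$ operations.*

We take $\eta=10^{-5}$ throughout.

## 3. Butterfly factorization

### 3.1. Factored form

A *butterfly of rank $r$* is a matrix given as
$$A(i,j)=A_L(i_{\le L},j_{\le1})\,A_{L-1}(i_{\le L-1},j_{\le2})\cdots A_1(i_{\le1},j_{\le L}). \tag{3.1}$$
The factor $A_l$ is a table of $2n$ blocks of size $r_l\times r_{l-1}$, where $r_0=r_L=1$ and all $r_l\le r$. Storing $A$, or applying it to a vector, costs $O(r^2nL)$. Transposing the scalar (3.1) shows that $A^T$ is also a butterfly of rank $r$. We may therefore write the product of two butterflies as $C=AB^T$.

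The column-wise, row-wise and hybrid factorizations of [15] all have this form once their outer and middle factors are absorbed into neighboring ones. Leaves of bounded size can be padded with zeros and subdivided by inserting identity factors, which does not increase the rank.

We abbreviate the partial product $A_p\cdots A_q$ in (3.1) by $A_{p:q}$. It depends only on $i_{\le p}$ and $j_{\le L+1-q}$. Empty products are identities.

### 3.2. Complementary low-rank property

The blocks $C(\tau,\nu)$ with $|\tau|=l$ and $|\nu|=L-l$ are the *complementary blocks at level $l$*. For a butterfly of rank $r$ they have rank at most $r$, because $A(i,j)=A_{L:l+1}(i,\nu)A_{l:1}(\tau,j)$ on such a block. For an arbitrary matrix $C$, put
$$\Delta_r(C)^2=\sum_{l=1}^{L-1}\ \sum_{|\tau|=l,\ |\nu|=L-l}e_r(C(\tau,\nu))^2 .$$
The blocks at each level partition $C$. Hence every butterfly $F$ of rank $r$ satisfies
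$$\Delta_r(C)^2\le(L-1)\|C-F\|_F^2. \tag{3.2}$$

### 3.3. Block sketches

Given $\gamma,\psi\in\mathbb R^n$ and $1\le l\le L$, the *level-$l$ sketch* of $C$ consists of the $2n$ numbers
$$S(\tau,\nu)=\gamma(\tau)^TC(\tau,\nu)\psi(\nu),\qquad |\tau|=l,\quad|\nu|=L+1-l. \tag{3.3}$$
It can be obtained from $2^l$ products with $C^T$, or from $2^{L+1-l}$ products with $C$. Near the center level, both numbers are about $n^{1/2}$.

For a butterfly $A$, define the row vectors
$$\bar a_l(\tau,\sigma)=\sum_{i\in\tau}\gamma(i)A_{L:l+1}(i,\sigma),\qquad|\tau|=l,\quad|\sigma|=L-l. \tag{3.4}$$
They satisfy $\bar a_L(i,\emptyset)=\gamma(i)$ and
$$\bar a_l(\tau,\sigma)=\sum_{e\in\{0,1\}}\bar a_{l+1}(\tau e,\sigma_{\le L-l-1})A_{l+1}(\tau e,\sigma),$$
so all of them can be computed with $O(r^2nL)$ operations. We define $\bar b_l$ from $B$ and $\psi$ in the same way.

A sketch of a single butterfly also costs $O(r^2nL)$. Its entries are
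$$\bar a_l(\tau,\nu_{\le L-l})\,A_l(\tau,\nu)\sum_{j\in\nu}A_{l-1:1}(\tau_{\le l-1},j)\psi(j),$$
and the last sum is the transpose of a vector (3.4) for $A^T$ and $\psi$.

## 4. Recompression of butterfly products via block sketches

Algorithm 4.1 builds a butterfly from $O(r^2L)$ sketches of $C$. The main task is to compute one sketch of $C=AB^T$ quickly. This has four components:

- a partial contraction of $A$ and $B$ that stops before its cost reaches $n^{3/2}$;
- a combinatorial design that groups the remaining terms;
- an identity that aggregates the terms of each group;
- the evaluation of that identity by thin matrix products.

**Algorithm 4.1. Butterfly factorization from block sketches**

*Input:* A routine for the sketches (3.3) of $C$, and a target rank $r\ge2$.
*Output:* A butterfly $\widetilde C$ of rank $s=2r+1$ with factors $G_1,\dots,G_L$.

1. Let $\Omega^0$ and $\Gamma^L$ be the all-ones vector. For $1\le l<L$, draw independent Gaussian matrices $\Omega^l\in\mathbb R^{n\times s}$ and $\Gamma^l\in\mathbb R^{n\times(3s+1)}$.
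2. For $1\le l\le L$, $|\tau|=l$ and $|\nu|=L+1-l$, compute $\Phi_l(\tau,\nu)=\Gamma^l(\tau,:)^TC(\tau,\nu)\,\Omega^{l-1}(\nu,:)$.
3. For $1\le l<L$, $|\tau|=l$ and $|\nu|=L-l$, compute $\Psi_l(\tau,\nu)=\Gamma^l(\tau,:)^TC(\tau,\nu)\,\Omega^{l}(\nu,:)$ by adding sketch entries over the two children of $\nu$.
4. Set $G_l(\tau,\nu)=\Psi_l(\tau,\nu_{\le L-l})^\dagger\,\Phi_l(\tau,\nu)$ for $l<L$, and $G_L=\Phi_L$.

### 4.1. Partial contraction

Fix the level $l$ of the sketch and put $l'=L+1-l$. By transposing $C$ if necessary, we may assume $l\le l'$.

For $|\xi|=|\xi'|=p$ and $|\sigma|=L-p$, define
$$T_p(\xi,\xi',\sigma)=\sum_{j\in\sigma}A_{p:1}(\xi,j)\,B_{p:1}(\xi',j)^T.$$
This is a matrix of size at most $r\times r$. We have $T_0=1$ and
$$T_p(\xi,\xi',\sigma)=\sum_{e\in\{0,1\}}A_p(\xi,\sigma e)\,T_{p-1}(\xi_{\le p-1},\xi'_{\le p-1},\sigma e)\,B_p(\xi',\sigma e)^T. \tag{4.1}$$
Splitting (3.1) after factor $p$ gives
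$$C(i,k)=\sum_{|\sigma|=L-p}A_{L:p+1}(i,\sigma)\,T_p(i_{\le p},k_{\le p},\sigma)\,B_{L:p+1}(k,\sigma)^T. \tag{4.2}$$
For any cut depth $c\le l$, the sketch is therefore
$$S(\tau,\nu)=\sum_{|\sigma|=L-c}a(\tau,\sigma)\,T_c(\tau_{\le c},\nu_{\le c},\sigma)\,b(\nu,\sigma)^T, \tag{4.3}$$
where
$$a(\tau,\sigma)=\bar a_l(\tau,\sigma_{\le L-l})A_{l:c+1}(\tau,\sigma),\qquad b(\nu,\sigma)=\bar b_{l'}(\nu,\sigma_{\le L-l'})B_{l':c+1}(\nu,\sigma).$$

The array $T_c$ has $n2^c$ blocks, far fewer than $n^{3/2}$ when $c$ is well below $L/2$. The difficulty is the next multiplication. The array $aT_c$ has $n2^l$ blocks and $T_cb^T$ has $n2^{l'}$, so we cannot afford to form either one.

We divide the index set of $T_c$ into *tiles* $\mathcal I\times\mathcal J\times\mathcal W$. Each is a product of dyadic intervals with
$$|\mathcal I|=K,\qquad|\mathcal J|=KN,\qquad|\mathcal W|=K'N.$$
Here $N=8^m$, and $K,K'$ are powers of two, all chosen in Section 4.5. Let $\mathcal N=[8]^m$, $Q_1=2^{l-c}$ and $Q_2=2^{l'-c}$. Inside a tile, write
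$$\tau=(x,x')\in[K]\times[Q_1],\qquad\nu=(z,\zeta,z')\in[K]\times\mathcal N\times[Q_2],\qquad\sigma=(w,\omega)\in[K']\times\mathcal N,$$
where $x'$ and $z'$ represent the bits after position $c$.

Expanding (4.3) in the entries of the blocks of $T_c$, a tile contributes at most $r^2$ scalar problems of the form
$$M_\zeta=\sum_{\omega\in\mathcal N}\langle T_{\zeta\omega}\,a_\omega\,b_{\zeta\omega}\rangle,\qquad\zeta\in\mathcal N. \tag{4.4}$$
Here $T_{\zeta\omega}(x,z,w)$, $a_\omega(x,x',w)$ and $b_{\zeta\omega}(z,z',w)$ are scalar arrays. Products are pointwise, and $\langle\cdot\rangle$ denotes summation over $w$. Thus $M_\zeta$ is an array in $(x,x',z,z')$. It is essential that $a_\omega$ does not depend on $\zeta$.

### 4.2. Grouping the terms

The next lemma follows the coordinate-swapping construction of [2]. We prove the form that we need.

**Lemma 4.1.** *Let $g_1,g_2\ge1$ satisfy $g_1g_2=(32/25)^m$. There is a set $E\subset\mathcal N^2$ with $|E|\le N^2/g_2$, and a partition of $\mathcal N^2\setminus E$ into at most $2N^2/g_1$ groups of size at most $\lceil g_1\rceil$, such that*
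$$(\zeta,\omega)\ne(\zeta',\omega')\text{ in the same group}\quad\Longrightarrow\quad(\zeta,\omega')\in E. \tag{4.5}$$
*They can be constructed with $O(m2^mN^2)$ operations.*

*Proof.* Let $t$ be the least integer with $3^t\ge g_2(5/4)^m$. Let $E$ consist of the pairs of words that agree in at least $t$ coordinates. Since $N^2=64^m$,
$$|E|=\sum_{p\ge t}\binom mp8^p56^{m-p}\le3^{-t}(24+56)^m\le N^2/g_2.$$

Call two pairs equivalent if one is obtained from the other by exchanging $\zeta_i$ and $\omega_i$ in some coordinates $i$. There are $\binom mp8^p28^{m-p}$ classes of pairs with exactly $p$ agreements. Each such class is a cube $\{0,1\}^{m-p}$.

For $p<t$, color this cube greedily so that distinct points of the same color are at distance at least $t-p$. This needs at most $\sum_{d<t-p}\binom{m-p}d$ colors. If $(\zeta,\omega)$ and $(\zeta',\omega')$ are at distance $d$ in the cube, then $\zeta$ and $\omega'$ agree in $p+d$ coordinates. Each color class therefore satisfies (4.5). The total number of color classes is at most
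$$\sum_{p+d\le t-1}\binom mp\binom{m-p}d8^p28^{m-p}\le3^{t-1}\Big(\frac83+28\cdot\frac43\Big)^m=3^{t-1}40^m<g_2\,50^m=\frac{N^2}{g_1}.$$
Cutting the color classes into groups of size $\lceil g_1\rceil$, with one smaller remainder per class, adds at most $N^2/g_1$ groups. The greedy coloring compares each pair with at most $2^m$ others, which gives the stated cost. ∎

### 4.3. The aggregation identity

Let $\mu(\zeta,\omega)$ be the group containing $(\zeta,\omega)\notin E$. For each group $\mu$ and each $(\zeta,\omega')\in E$, define
$$u_\mu=\sum_{(\zeta,\omega)\in\mu}T_{\zeta\omega}a_\omega,\qquad v_{\zeta\omega'}=T_{\zeta\omega'}b_{\zeta\omega'}-\sum_{\omega,\zeta'}T_{\zeta'\omega'}b_{\zeta\omega}. \tag{4.6}$$
The last sum runs over those $\omega,\zeta'$ for which $(\zeta,\omega)$ and $(\zeta',\omega')$ are distinct members of one group.

**Lemma 4.2.** *For every $\zeta\in\mathcal N$,*
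$$M_\zeta=\sum_{\omega:\,(\zeta,\omega)\notin E}\langle u_{\mu(\zeta,\omega)}\,b_{\zeta\omega}\rangle+\sum_{\omega':\,(\zeta,\omega')\in E}\langle v_{\zeta\omega'}\,a_{\omega'}\rangle. \tag{4.7}$$
*The definitions of all the arrays $v_{\zeta\omega'}$ contain at most $g_1N^2$ terms in total.*

*Proof.* If $(\zeta,\omega)\in\mu$, then
$$T_{\zeta\omega}a_\omega b_{\zeta\omega}=u_\mu b_{\zeta\omega}-\sum_{(\zeta',\omega')\in\mu\setminus\{(\zeta,\omega)\}}T_{\zeta'\omega'}b_{\zeta\omega}a_{\omega'}.$$
By (4.5), every subtracted term has $(\zeta,\omega')\in E$. Substitute this identity into (4.4), leave the terms indexed by $E$ unchanged, and collect the coefficient of $a_{\omega'}$ outside the arrays $u_\mu$. The result is (4.7). The number of terms is
$$|E|+\sum_\mu|\mu|(|\mu|-1)\le|E|+g_1(N^2-|E|)\le g_1N^2.\qquad∎$$

Direct evaluation of (4.4) forms either $N^2$ arrays of type $Ta$ or $N^2$ arrays of type $Tb$. Formula (4.7) forms only $O(N^2/g_1)$ of the first type and $O(N^2/g_2)$ of the second. Each array is now a longer sum, and $u_\mu$ is used several times. The next lemma shows that this extra work is almost free.

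### 4.4. Evaluation by thin matrix products

**Lemma 4.3.** *Let $x,z\in[K]$, $w\in[K']$, $x'\in[P]$ and $z'\in[P']$, with $K,K'\le n$. Let arrays $T_i(x,z,w)$ and $f_i(x,x',w)$ for $i\le\kappa$, and $h_j(z,z',w)$ for $j\le\kappa'$, be given. Suppose that*
$$P\le K,\qquad K'\le KP,\qquad\kappa\le P^{0.32},\qquad\kappa'P'\le(K')^{0.32}. \tag{4.8}$$
*Then all $\kappa'$ arrays $\langle(\sum_iT_if_i)h_j\rangle$ can be computed with $O(K^2K'Pn^\eta)$ operations. The same holds with the roles of $x$ and $z$ exchanged.*

*Proof.* Put $u=\sum_iT_if_i$. For fixed $(x,w)$, the array $u$ is the product of a $K\times\kappa$ matrix indexed by $(z,i)$ and a $\kappa\times P$ matrix indexed by $(i,x')$. Divide the first matrix into $\lceil K/P\rceil$ row blocks and apply Theorem 2.1. Over all $(x,w)$, this costs $O(K^2K'P^{1+\eta})$.

For fixed $z$, view $u$ as a $KP\times K'$ matrix indexed by $((x,x'),w)$. The outputs are its product with the $K'\times\kappa'P'$ matrix of the $h_j$, indexed by $(w,(j,z'))$. Divide $u$ into $\lceil KP/K'\rceil$ row blocks and apply Theorem 2.1 again. Over all $z$, this costs $O(K^2P(K')^{1+\eta})$. ∎

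### 4.5. Cost analysis

Choose
$$c=\lfloor0.435L\rfloor,\qquad m=\lceil0.057L\rceil,\qquad K=2^{\lfloor0.19L\rfloor},\qquad K'=2^{\lfloor0.24L\rfloor},$$
and put
$$g=(32/25)^{m/2},\qquad Q=\sqrt{2n}/2^c,\qquad\lambda=2^{(l'-l)/2}.$$
Then $N=\Theta(n^{0.171})$, $Q=\Theta(n^{0.065})$ and $g=\Theta(n^\delta)$, where
$$0.01015<\delta=0.0285\log_2(32/25)<0.0102.$$
Also $2^l=\sqrt{2n}/\lambda$, $Q_1=Q/\lambda$ and $Q_2=Q\lambda$. We may assume that $n$ exceeds an absolute constant, since smaller cases can be handled by matrix-vector products.

**Algorithm 4.2. One sketch of $C=AB^T$, for $l\le l'$**

1. If $\lambda\ge g$, compute the sketch from $2^l$ products with $C^T$ and stop.
2. Compute $\bar a_l$ and $\bar b_{l'}$. Construct the design of Lemma 4.1 with $g_1=g/\lambda$ and $g_2=g\lambda$.
3. For one tile at a time, compute the required entries of $a$, $b$ and $T_c$. For each scalar problem (4.4) of the tile, evaluate (4.7) as follows and add the results to $S$.
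   - (a) For each group $\mu$, make one call to Lemma 4.3 to obtain $\langle u_\mu b_{\zeta\omega}\rangle$ for all $(\zeta,\omega)\in\mu$.
   - (b) For each $(\zeta,\omega')\in E$, divide the terms of $v_{\zeta\omega'}$ into as few batches of size at most $\lceil g^2\rceil$ as possible. Obtain $\langle v_{\zeta\omega'}a_{\omega'}\rangle$ with one call per batch, with $x$ and $z$ exchanged.

**Theorem 4.4.** *For butterflies $A$ and $B$ of rank $r$, Algorithm 4.2 computes any sketch of $AB^T$ with $O(r^3n^{1.4899})$ operations and $O(r^2n\log n)$ memory.*

*Proof.* Correctness follows from (4.3) and Lemma 4.2. Step 1 costs $O(r^2Ln^{3/2}/g)$ and handles one vector at a time, so it meets both bounds.

Suppose now that $\lambda<g$, so that $l>c$. The tiles fit in the index set of $T_c$, because $KN=\Theta(n^{0.361})\le2^c$ and $K'N=\Theta(n^{0.411})\le2^{L-c}$. A tile has volume
$$V=K^2K'N^2=\Theta(n^{0.962}),$$
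and there are $n2^c/V$ tiles. Step 2, including the lists of terms in (4.6), costs $O(r^2nL)$.

*Forming the data of a tile.* To obtain $T_c$ on a tile from (4.1), we need
$$\max(1,K2^{-d})\cdot\max(1,KN2^{-d})\cdot K'N2^d$$
blocks of $T_{c-d}$, for $0\le d\le c$. The logarithm of this number is convex in $d$, so its maximum is at an endpoint. At $d=0$ the number is $V$. At $d=c$ it is $K'N2^c$, which is at most $V$ because $K^2N=\Theta(n^{0.551})\ge2^c$. Hence $T_c$ costs $O(r^3LV)$ on one tile.

The tile involves $KQ_1K'N\le V$ vectors $a(\tau,\sigma)$ and $KQ_2K'N^2\le V$ vectors $b(\nu,\sigma)$, each costing $O(r^2L)$. Over all tiles, forming the data costs
$$O(r^3Ln2^c)=O(r^3Ln^{1.435}).$$

*Checking (4.8).* Both $Q_1$ and $Q_2$ lie between $Q/g=\Omega(n^{0.0548})$ and $Qg=O(n^{0.0752})$. So $P\le K$ and $K'\le KP$ hold for either choice of $P$. Note also that $(K')^{0.32}=\Theta(n^{0.0768})$.

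In step (a), $P=Q_1$, $P'=Q_2$ and $\kappa=\kappa'\le2g/\lambda$. Thus
$$\kappa=O(n^{0.0102}),\qquad P^{0.32}=\Omega(n^{0.0175}),\qquad\kappa'P'\le2gQ=O(n^{0.0752}).$$
In step (b), $P=Q_2\ge Q$, $P'=Q_1\le Q$, $\kappa\le\lceil g^2\rceil$ and $\kappa'=1$. Thus
$$\kappa=O(n^{0.0204}),\qquad P^{0.32}=\Omega(n^{0.0208}),\qquad\kappa'P'=O(n^{0.065}).$$
In both cases (4.8) holds for large $n$.

*Counting the calls.* Step (a) makes at most $2N^2/g_1$ calls. By Lemma 4.2, step (b) makes at most $|E|+g_1N^2/g^2\le2N^2/g_2$ calls. One scalar problem therefore costs
$$O\Big(K^2K'N^2\Big(\frac{Q_1}{g_1}+\frac{Q_2}{g_2}\Big)n^\eta\Big)=O\Big(\frac{VQ}{g}\,n^\eta\Big).$$
There are at most $r^2n2^c/V$ scalar problems, and $2^cQ=\sqrt{2n}$. Their total cost is
$$O(r^2n^{3/2-\delta+\eta})=O(r^2n^{1.4899}).$$

*Memory.* The data of one tile occupy $O(r^2V)$ locations. A call to Lemma 4.3 needs no more memory than its operation count, which is $O(n^{0.7})$. The inputs, the design and the vectors (3.4) occupy $O(r^2nL)$ locations. ∎

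**Theorem 4.5.** *Let $A$ and $B$ be butterflies of rank $r\ge2$. Algorithm 4.1, applied to $AB^T$ with sketches from Algorithm 4.2, uses $O(r^5n^{1.49})$ operations and $O(r^2n\log n)$ memory.*

*Proof.* There are $O(r^2L)$ sketches, which are computed one after another. Step 4 of Algorithm 4.1 costs $O(r^3nL)$. Finally, $Ln^{1.4899}=O(n^{1.49})$. ∎

Sketches are linear in $C$. The same bounds therefore hold for a butterfly plus a bounded number of products, such as a Schur update $A_0-AB^T$. The individual products need not be compressible.

## 5. Error analysis

The following bound holds for every matrix $C$, however its sketches are computed.

**Theorem 5.1.** *The output of Algorithm 4.1 satisfies*
$$\mathbb E\|C-\widetilde C\|_F^2\le4\Delta_r(C)^2\le4(L-1)\inf_F\|C-F\|_F^2,$$
*where $F$ ranges over butterflies of rank $r$. In particular, if all complementary blocks of $C$ have rank at most $r$, then $\widetilde C=C$ with probability one.*

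*Proof.* For a complementary block at level $0\le l<L$, put $Y_{\tau,\nu}=C(\tau,\nu)\Omega^l(\nu,:)$. Define a matrix $C_l$ by
$$C_l(\tau,k)=Y_{\tau,\nu}\,G_{l:1}(\tau,k),\qquad k\in\nu.$$
Since $\Omega^0$ and $\Gamma^L$ consist of ones, $C_0=C$ and $C_{L-1}=\widetilde C$.

For $|\tau|=l$ with $1\le l<L$, the definition of $\Phi_l$ gives
$$\Gamma^l(\tau,:)^TC_{l-1}(\tau,k)=\Phi_l(\tau,k_{\le L+1-l})\,G_{l-1:1}(\tau_{\le l-1},k).$$
Write $Y=Y_{\tau,\nu}$ and $\Gamma=\Gamma^l(\tau,:)$. Then $\Psi_l(\tau,\nu)=\Gamma^TY$, and so
$$C_l(\tau,\nu)=Y(\Gamma^TY)^\dagger\Gamma^T\,C_{l-1}(\tau,\nu). \tag{5.1}$$

Condition on $\Omega^l$ and on all random matrices of earlier levels. This fixes $Y$ and $X=C_{l-1}(\tau,\nu)$, while $\Gamma$ remains Gaussian. Let $[U\ U_\perp]$ be an orthogonal matrix in which $U$ spans the range of $Y$, and let $\Pi=UU^T$. Almost surely $\Gamma^TU$ has full column rank, and then $Y(\Gamma^TY)^\dagger=U(\Gamma^TU)^\dagger$. Thus (5.1) becomes
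$$C_l(\tau,\nu)=\Pi X+\Xi,\qquad\Xi=U(\Gamma^TU)^\dagger(\Gamma^TU_\perp)U_\perp^TX.$$
The matrices $\Gamma^TU$ and $\Gamma^TU_\perp$ are independent and Gaussian. Hence $\Xi$ has mean zero, and (2.2) gives $\mathbb E\|\Xi\|_F^2\le\frac12\|(I-\Pi)X\|_F^2$.

With $D=C(\tau,\nu)$, it follows that
$$\begin{aligned}\mathbb E\|D-C_l(\tau,\nu)\|_F^2&\le\|(I-\Pi)D\|_F^2+\|\Pi(D-X)\|_F^2+\tfrac12\|(I-\Pi)X\|_F^2\\&\le2\|(I-\Pi)D\|_F^2+\|D-X\|_F^2.\end{aligned}$$
The second line uses $\frac12\|(I-\Pi)X\|_F^2\le\|(I-\Pi)D\|_F^2+\|(I-\Pi)(D-X)\|_F^2$.

Remove the conditioning, apply (2.1), and sum over the blocks at level $l$:
$$\mathbb E\|C-C_l\|_F^2\le\mathbb E\|C-C_{l-1}\|_F^2+4\sum_{\tau,\nu}e_r(C(\tau,\nu))^2.$$
Summing over $l$ proves the first inequality of the theorem. The second is (3.2). ∎

If every complementary block has a rank-$r$ approximation of relative error $\epsilon$, the bound is at most $4(L-1)\epsilon^2\|C\|_F^2$. This has the same dependence on $L$ as the bound $(L+2)\epsilon^2\|C\|_F^2$ in [15, Theorem 5.3].

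## 6. Hierarchical matrices

A *hierarchically off-diagonal butterfly* (HOD-BF) matrix $H$ of rank $r$ is given by its diagonal and by a rank-$r$ butterfly for every block $H(\xi,\bar\xi)$ with $1\le|\xi|\le L$. Blocks of order one are scalars. This is the format of the solver in [14]. In this section $r$ is fixed, so $H$ occupies $O(n\log^2n)$ locations.

### 6.1. Products

**Lemma 6.1.** *Let $A$ and $B$ be butterflies and let $H$ be an HOD-BF matrix, all of bounded rank. With $O(n^{1.49})$ operations, Algorithm 4.1 can be applied*

*(a) to $HB^T$;*

*(b) to all the blocks $(\xi,\bar\xi)$ of $H\pm AB^T$, whose diagonal is also obtained exactly.*

*Proof.* (a) Write $H=D+\sum_{p=1}^LH_p$, where $D$ is diagonal and $H_p$ contains the blocks $H(\xi,\bar\xi)$ with $|\xi|=p$. Consider a level-$l$ sketch of $H_pB^T$.

If $l<p$, then $H_p$ is block diagonal with respect to the nodes of length $l$. The sketch is then a sketch of the single butterfly $B^T$, with left vector $H_p^T\gamma$. The same holds for $l=p$ after exchanging sibling rows of the sketch. The term $D$ is treated in the same way. By Section 3.3, these cases cost $O(nL^2)$ in total.

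If $l>p$, define for each $\xi$ of length $p$ the matrix
$$B^\xi(y,j)=\sum_{k\in y}\psi(k)B(k,\bar\xi j)=\bar b_{L-p}(y,\bar\xi)\,B_{L-p:1}(y,\bar\xi j),\qquad|y|=|j|=L-p.$$
The right side expresses $B^\xi$ as a butterfly of order $n/2^p$ and bounded rank. The rows of the desired sketch that begin with $\xi$ form the level-$(l-p)$ sketch of $H(\xi,\bar\xi)(B^\xi)^T$, taken with $\gamma(\xi)$ and the all-ones vector. By Theorem 4.4 these cases cost
$$O\Big(\sum_p2^p(n/2^p)^{1.4899}\Big)=O(n^{1.4899}).$$
Algorithm 4.1 needs $O(L)$ sketches, which proves (a).

(b) For each $p$ there are $O(n)$ blocks $T_p(\xi,\xi',\sigma)$ with $\xi'\in\{\xi,\bar\xi\}$. This family is closed under the recursion (4.1), so it can be computed with $O(nL)$ operations. At $p=L$ it contains the diagonal of $AB^T$ and the off-diagonal blocks of order one.

For $p<L$, restrict (4.2) to $i\in\xi$ and $k\in\bar\xi$. Each component of $A_{L:p+1}(i,\sigma)T_p(\xi,\bar\xi,\sigma)$ is a butterfly of order $n/2^p$, and so is each component of $B_{L:p+1}(k,\sigma)$. The block is therefore a sum of boundedly many products of such butterflies. Theorem 4.5 and linearity give a total cost of $O(\sum_p2^p(n/2^p)^{1.49})=O(n^{1.49})$. ∎

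### 6.2. Inversion

Partition an HOD-BF matrix $Z$ into four blocks $Z_{ij}$ of order $n/2$. Recursive block inversion computes
$$H=Z_{11}^{-1},\qquad X=HZ_{12},\qquad Y=Z_{21}H,\qquad R=Z_{22}-Z_{21}X,$$
$$H'=R^{-1},\qquad X'=XH',\qquad Y'=H'Y,\qquad Z^{-1}=\begin{bmatrix}H+X'Y&-X'\\-Y'&H'\end{bmatrix}.$$

**Theorem 6.2.** *Fix $r\ge2$ and let $Z$ be an HOD-BF matrix of rank $r$. Suppose that $Z$ is nonsingular and that, at every step of the recursion,*

- *$Z_{11}$ and $R$ are nonsingular;*
- *$X,Y,X',Y'$ admit exact butterfly factorizations of rank $r$;*
- *$R$ and $H+X'Y$ admit exact HOD-BF representations of rank $r$.*

*Then, with probability one, an HOD-BF representation of $Z^{-1}$ of rank $2r+1$ is computed with $O(n^{1.49})$ operations.*

*Proof.* Up to transposition, each of the six products is covered by Lemma 6.1. Use target rank $r$ in every call. By Theorem 5.1, every call is almost surely exact, and its output has rank $2r+1$. The operands of later calls thus have bounded rank. The cost satisfies $t(n)=2t(n/2)+O(n^{1.49})$, so $t(n)=O(n^{1.49})$. ∎

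The rank hypothesis is an exact version of the kind of assumption made for butterfly direct solvers, which is supported in [14] by experiments. Without it, each recompression still satisfies Theorem 5.1, but we do not bound the accumulated error of the inversion.

## 7. Lower bounds

Let $L=2h$. Consider butterflies $A,B$ of rank one in which the factors $A_l$ and $B_l$ with $l>h$ are identically one. Then $(AB^T)(i,k)=M(i_{\le h},k_{\le h})$, where
$$M(x,z)=\sum_{j}\prod_{l=1}^hA_l(x_{\le l},j_{\le L+1-l})\,B_l(z_{\le l},j_{\le L+1-l}),\qquad|x|=|z|=h. \tag{7.1}$$
The product is itself a butterfly of rank one, with $M$ as its only nontrivial factor. The matrix $M$ can be read from any bounded-rank factorization of the product with $O(n\log n)$ operations. Thus $M$ is no harder to compute than an exact recompression.

These inputs already exhibit the black-box obstruction of [3]. The matrix $M$ can be arbitrary, as the proof of Theorem 7.2(a) shows, and a product with $AB^T$ or its transpose reveals only one product with $M$ or $M^T$. Fewer than $n^{1/2}$ such products cannot determine $M$.

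### 7.1. Contraction schemes

A *contraction scheme* for (7.1) consists of a partition of the $2h$ factors into nonempty sets $\mathcal S_1$ and $\mathcal S_2$, two vector-valued functions $u_1$ and $u_2$, and a fixed bilinear map $\beta$. The vector $u_i$ may depend in any way on the factors in $\mathcal S_i$, but on no others. We require $M=\beta(u_1,u_2)$ for all real inputs.

This definition includes every pairwise evaluation of a tensor network in which each factor occurs once, together with arbitrary constant tensors. To see this, take the first contraction whose result depends on all the factors. Its operands are $u_1$ and $u_2$, and all later steps are linear. The constant tensors may encode fast Fourier transforms or Strassen-type multiplication [4]. The proof below uses the flattening method of [4].

**Theorem 7.1.** *In every contraction scheme for (7.1), one of $u_1,u_2$ has at least $n^{3/2}$ entries. This bound is attained.*

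*Proof.* Let $p_i$, $q_i$ and $d_i$ be the lengths of the longest prefixes of $x$, $z$ and $j$ read by factors in $\mathcal S_i$, and put $d=\min(d_1,d_2)$. We first show that
$$\dim u_i\ge2^{p_i+q_i+d}. \tag{7.2}$$

By symmetry take $i=1$. Fix $(x,z,j)$, and set each factor in $\mathcal S_2$ to the indicator of the position read by $(x,z,j)$. Then $M(x,z)$ becomes a nonzero polynomial in the entries of the factors in $\mathcal S_1$. It is a sum of monomials, one for each $j'$ with $j'_{\le d_2}=j_{\le d_2}$. Since $\beta$ is bilinear, this polynomial lies in the span of the coordinate functions of $u_1$.

Each of its monomials determines the triple $(x_{\le p_1},z_{\le q_1},j_{\le d})$. Polynomials belonging to different triples thus have no monomial in common, and are linearly independent. This proves (7.2).

It remains to find $i$ with $p_i+q_i+d\ge3h$. Every factor reads at least $h+1$ bits of $j$. If $A_h$ and $B_h$ lie in the same set, that set works.

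Otherwise, say $A_h\in\mathcal S_1$ and $B_h\in\mathcal S_2$. Let $l$ be the least index such that $A_p\in\mathcal S_1$ and $B_p\in\mathcal S_2$ for all $l\le p\le h$. Then $d\ge2h+1-l$. If $l=1$ or $B_{l-1}\in\mathcal S_1$, then $p_1+q_1\ge h+l-1$. In the remaining case, minimality of $l$ gives $A_{l-1}\in\mathcal S_2$, so $p_2+q_2\ge h+l-1$. In each case (7.2) yields $2^{3h}=n^{3/2}$.

For equality, let $u_1$ and $u_2$ be the $n^{1/2}\times n$ matrices containing one row of $A$, respectively $B$, for each prefix of length $h$. ∎

Algorithm 4.2 is outside this class because the two sums in (4.7) attach $T$ to different operands.

### 7.2. Consequences of a smaller exponent

The next result applies to algorithms of any form. Part (b) uses the fact that midpoints can be identified by Euclidean distances, an idea from [2, 5].

**Theorem 7.2.** *Suppose that (7.1) can be evaluated with $O(n^\theta)$ operations, where $\theta>1$. Then, in the same model of computation,*

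*(a) two $q\times q$ matrices can be multiplied with $O(q^{2\theta})$ operations;*

*(b) for every fixed $d\ge2$, the cliques of size $3d$ in a 3-uniform hypergraph on $R$ vertices can be counted with $R^{(2d+1)\theta+o(1)}$ operations.*

*Proof.* (a) Pad so that $q=2^h$. Set $A_h(x,j)=F(x,j_{\le h})$ and $B_h(z,j)=G(z,j_{\le h})$, and set all other factors to one. Then $M=qFG^T$.

(b) Let $e=\lceil\sqrt{\log_2R}\rceil$, and identify the vertices with distinct points of $\{0,\dots,2^e-1\}^e$. A *digit* is a point of $\{0,\dots,2^{e+1}-1\}^e$, stored in $b=e(e+1)$ bits. Put $L=(2d+1)b$, so that $L$ is even and $n=R^{2d+1+o(1)}$. Ignoring trailing bits, read the indices as lists of digits:
$$x=(x_1,\dots,x_d),\qquad z=(z_1,\dots,z_d),\qquad j=(v_1,\dots,v_d,y_d,\dots,y_1).$$

Fix $\rho\in\{0,\dots,e4^e\}^d$. For $1\le t\le d$, let the factor $A_{tb}$ be the indicator of the following two conditions:

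- $\|y_t-2x_t\|^2=\rho_t$;
- the points $x_1,\dots,x_t,\ y_t-x_t,\ v_1,\dots,v_d$ are distinct vertices forming a clique.

This factor reads only the first $tb$ bits of $x$ and the first $L-tb$ bits of $j$, as (3.1) permits. Set the other factors to one, and let $B=A$.

Consider $(x,z)$ whose $2d$ digits are distinct vertices forming a clique, with $\|x_t-z_t\|^2=\rho_t$ for all $t$. The identity
$$\|y_t-2x_t\|^2+\|y_t-2z_t\|^2=2\|y_t-x_t-z_t\|^2+2\|x_t-z_t\|^2$$
forces $y_t=x_t+z_t$ in every nonzero term of (7.1). For this choice of $y_t$, the distance conditions hold.

A triple $(x_t,z_{t'},v_i)$ is then checked by $A_{t'b}$ if $t\le t'$, and by $B_{tb}$ otherwise. Every other triple containing some $v_i$ is checked by $A_{db}$ or $B_{db}$. Since $j$ has $b$ unused bits, $2^{-b}M(x,z)$ is the number of lists $v$ that complete $(x,z)$ to a clique.

Sum these numbers over all such $(x,z)$ and over the $R^{o(1)}$ choices of $\rho$. Each clique is counted $(3d)!$ times. ∎

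For $\theta<3/2$ and large $d$, the exponent in (b) is below $3d$. So any improvement of the exponent in [15] for general products had to contradict the hypothesis of [13].

## 8. Conclusion and discussion

The exponent $3/2$ for recompressing the product of two bounded-rank butterflies is optimal for black-box algorithms and for contraction schemes, but not for general algorithms. In exact arithmetic, access to the factors lowers it to $1.49$. The $O(n\log n)$ memory and the square-root error growth of [15] are retained, at output rank $2r+1$. A quasi-linear algorithm would also multiply dense matrices in nearly quadratic time.

The constants in Algorithm 4.2 are far too large for practical use. We have not analyzed its floating-point stability or optimized the exponent. The dependence on $r$ gives no improvement for the ranks of order $n^{1/4}$ that arise under three-dimensional weak admissibility.

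Two questions remain. The first is the true exponent for two operands. The second is whether $3/2$ can be improved for a product of three butterflies when neither pairwise product is compressible.
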